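# Nested Double Oracle: Optimal Population Sizes for Multiplayer Equilibrium Computation with Inexact Best Responses

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The guarantees of Online and Virtual Double Oracle depend on $k$, the number of strategies the algorithm generates, but do not say how large $k$ must be. For two-player zero-sum games with $N$ strategies and exact best responses, roughly $\sqrt N$ is known to suffice. Practical oracles are inexact, and practical games often have more players.

We determine the optimal exponent of $k$ for general-sum games. If the oracle has error $\delta$ and the goal is a coarse correlated equilibrium of accuracy $\delta^\alpha$, the exponent of $N$ is a **step function** of $\alpha$, with values $1/2, 2/3, 3/4,\dots$ For a fixed number of players the steps occur at $\alpha=2/3, 6/7, 14/15,\dots$ For many players they occur earlier, at $\alpha=1/2, 3/4, 7/8,\dots$

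The upper bounds come from **Nested Double Oracle (NDO)**, a hierarchy of running averages over a randomly seeded population. The lower bounds hold for every meta-solver, best-response schedule and reinitialisation rule.

## CCS CONCEPTS

• **Theory of computation** → **Algorithmic game theory**; *Oracles and decision trees.*

## KEYWORDS

double oracle, coarse correlated equilibrium, approximate best response, population size, lower bounds

## 1 INTRODUCTION

Large games are often solved by growing a population of strategies. Each new member may cost a full reinforcement-learning run, so the approach is useful only if the population stays much smaller than the game.

**Double Oracle (DO)** [13] grows the population by exact best responses. **PSRO** [10] allows learned responses, and **Joint PSRO** [11] treats multiplayer general-sum games. **Online Double Oracle (ODO)** [6] has a convergence rate in terms of the final population size $k$. **Virtual Double Oracle (VDO)**, due to Wang, Aristi Reina and Papadaki [14], aims to avoid ODO's restart after each discovery. It regards undiscovered strategies as *hidden*, and reconstructs their records from a global running average kept alongside a window-local one.

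These analyses leave two questions open. How large must $k$ be? And can discoveries always be absorbed without starting again? We show that the answers depend on the oracle's accuracy. With an accurate oracle, one running average above the windows is enough. With a less accurate one, each discovery can force the algorithm to solve a whole new game, whose discoveries force further games. The depth $d$ of this nesting determines the optimal population size, $N^{d/(d+1)}$.

Our contributions are as follows:

- *Nested Double Oracle.* We give algorithms with sublinear populations for general-sum games with inexact oracles. They can reach accuracy within a constant factor of the oracle's error (Section 4).
- *Optimal exponents.* We prove matching bounds for few players and for many players, and show that the answers differ (Theorem 11 and Table 1).
- *Hard games.* The bound for few players already holds in two-player zero-sum games with a unique, pure equilibrium. Small equilibrium support therefore does not reduce the exponent (Section 6).

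**Table 1: Exponent of $N$ in the optimal population size, for oracle error $\delta$ and target accuracy $\delta^\alpha$.**

| $\alpha$ | $(0,\frac12)$ | $(\frac12,\frac23)$ | $(\frac23,\frac34)$ | $(\frac34,\frac67)$ | $(\frac67,\frac78)$ | $(\frac78,\frac{14}{15})$ | … |
|---|---|---|---|---|---|---|---|
| Few players | 1/2 | 1/2 | 2/3 | 2/3 | 3/4 | 3/4 | … |
| Many players | 1/2 | 2/3 | 2/3 | 3/4 | 3/4 | 4/5 | … |

Sections 2 and 3 give the model and earlier work. Section 4 presents NDO, Section 5 states the results, and Section 6 constructs the hard games. The longer proofs are in the appendices.

## 2 BACKGROUND

### 2.1 Games and Equilibria

There are $n\ge2$ players. Player $i$ has a set $S_i$ of $N\ge2$ pure strategies and a utility $u_i:S\to[-1,1]$, where $S=\prod_iS_i$. For $z\in\Delta(S)$, let $z_{-i}$ be the marginal on the other players. The *gain* of $s\in S_i$ is
$$G_i(s,z)=u_i(s,z_{-i})-u_i(z),$$
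which is affine in $z$.

**Definition 1 (Coarse correlated equilibrium).** *The distribution $z$ is an $\varepsilon$-CCE if $G_i(s,z)\le\varepsilon$ for every $i$ and $s\in S_i$.*

In a two-player zero-sum game, the marginals of an $\varepsilon$-CCE have exploitability at most $2\varepsilon$, and a profile of exploitability $\varepsilon$ is an $\varepsilon$-CCE. In that case our results concern Nash equilibria.

### 2.2 Population Methods

Throughout, $0<\delta\le\varepsilon\le1$.

**Definition 2 (Inexact oracle).** *Given $i$ and $z_{-i}$, a $\delta$-oracle returns some $s\in S_i$ with $u_i(s,z_{-i})\ge\max_{s'}u_i(s',z_{-i})-\delta$. Its choice may be random or depend on the history.*

**Definition 3 (Population method).** *A population method is a randomised algorithm that maintains growing, initially empty sets $\Pi_i\subseteq S_i$. It may:*

1. *name any strategy, which is then added;*
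2. *call the oracle at any distribution supported on the populations, and add the answer;*
3. *read the utilities of any profile in $\prod_i\Pi_i$.*

*It outputs a distribution on $\prod_i\Pi_i$. Its population size is the final value of $\sum_i|\Pi_i|$.*

Let $k^*(n,N,\varepsilon,\delta)$ be the least $k$ such that some method with population size at most $k$ outputs an $\varepsilon$-CCE with probability at least $2/3$, for every game and every $\delta$-oracle.

The model contains DO, PSRO, ODO, VDO and the Flexible Double Oracle family of [14]. It charges nothing for computation or for payoff evaluations within the population.

### 2.3 Multiplicative Weights Update

**Theorem 4 (MWU regret [4, Theorem 2.2], rescaled).** *On at most $M$ actions, for any sequence of $T$ utility vectors with entries in $[-B,B]$, suitably tuned MWU has average regret at most $B\sqrt{2\ln M/T}$.*

We always take $T=\lceil128\,\delta^{-2}\ln(nN)\rceil$ and $M\le nN$. The average regret is then at most $B\delta/8$.

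## 3 RELATED WORK

*DO family.* ODO [6] and VDO [14] treat $k$ as given. A later version of VDO [15] replaces the rate stated in [14] by a conditional $O(\sqrt{k/T})$ bound over the discovered population. It also reports experiments in which undiscounted history performs worse under inexact oracles. We use the hidden-strategy viewpoint of these papers, but none of their rates. Zhang and Sandholm [16] use the bigger-number game to show that DO can need $\Omega(N)$ iterations. Our hard games nest copies of that game.

*Oracle complexity.* The closest result is due to Hazan and Koren [8]. With exact oracles, they solve two-player zero-sum games in time $\tilde O(\sqrt N/\varepsilon^2)$, and prove a $\tilde\Omega(\sqrt N)$ lower bound at constant accuracy. Combining a random sample with oracle answers is their idea, which they relate to Aldous [1]. Assos et al. [3] allow inexact oracles and several players, with bounds in terms of combinatorial dimensions of the game. Hazan et al. [7] study multiplicative approximation oracles for linear problems.

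*Techniques.* Lemma 5 combines sparse approximation [2] with Clarkson's use of sampling to limit violated constraints [5]. Accepting or rejecting a window resembles the serious and null steps of bundle methods [9]. Anytime DO [12] also pairs a no-regret learner on the population with a best responder. To our knowledge, the nested constructions and the resulting exponents have not appeared in the literature.

## 4 NESTED DOUBLE ORACLE

Write
$$\kappa_d=1-2^{-d},\qquad \theta_d=1-\frac1{2^{d+1}-1}\qquad(d\ge0).$$

### 4.1 Counting Hidden Strategies

NDO first places a *seed* $R_i$ of $m\le N$ independent uniform strategies in each population. This limits how many hidden strategies can have a strong record against any one average.

**Lemma 5 (Few strong hidden strategies).** *There is $K=O\big(nN\ln^2N/(m\delta^2)\big)$ such that the following holds with probability at least $3/4$. For every $i$ and every $z_{-i}$, at most $K$ strategies $s$ satisfy*
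$$u_i(s,z_{-i})>\max_{s'\in R_i}u_i(s',z_{-i})+\delta. \tag{1}$$

*Proof.* Put $r=\lceil8\delta^{-2}\ln(4N)\rceil$ and $K=\lceil(N/m)\,n(r+2)\ln N\rceil$. We may assume $K<N$. By Hoeffding's inequality and a union bound, each $z_{-i}$ has an empirical distribution on $r$ profiles that changes every $u_i(s,\cdot)$ by at most $\delta/2$.

There are at most $nN^{nr}$ pairs of a player and such a distribution. For each pair, fix a set of $K$ best strategies. The seed misses this set with probability at most $e^{-mK/N}\le N^{-n(r+2)}$. It therefore meets all these sets except with probability $nN^{-2n}\le1/4$.

A strategy satisfying (1) strictly beats the whole seed against the empirical distribution. It must then belong to the corresponding set. □

### 4.2 The Anchor

Consider finitely many *deviations* $t$, each naming one or more strategies and having an affine gain $G_t(z)$. A *search* at $z$ uses the oracle to find a deviation whose gain is within $\delta$ of the maximum.

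Algorithm 1 maintains a running average $z$, the *anchor*, and a cap $b$ on all gains, including hidden ones. A deviation is *known* if all its strategies were in the populations when the current iteration began.

**Definition 6 (Window).** *For target $\gamma$, a $\lambda$-window is a distribution $y$ on the current populations and a number $p\le\gamma/2$ such that*
$$G_t(y)\le p\ \text{ for known }t,\qquad G_t(y)\le p+\frac{\gamma-p}{\lambda}\ \text{ for all }t.$$

**Algorithm 1** Anchor

**Require:** Target $\gamma$; starting distribution $z$; window and search routines.

1. $b\leftarrow2+\gamma$.
2. **While** $b>\gamma$:
   - **Window:** obtain $(y,p)$ and set $h\leftarrow4\delta/(b-p+4\delta)$.
   - **Mix:** $z'\leftarrow(1-h)z+hy$ and $b'\leftarrow(1-h)b+hp$.
   - **Search** at $z'$, obtaining $t$.
   - **If** $G_t(z')\le b'$, *accept*: $z\leftarrow z'$ and $b\leftarrow b'+\delta$. **Otherwise** *reject*, leaving $z$ and $b$ unchanged.
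3. **Return** $z$.

**Lemma 7 (Progress or discovery).** *Suppose that $\gamma\ge8\delta$, all gains are at most $2+\gamma$, and every window is a $\lambda$-window. Then:*

1. *$\max_tG_t(z)\le b$ throughout;*
2. *there are at most $\lceil2/\delta\rceil$ acceptances;*
3. *at a rejection, $t$ is not known and $G_t(z)>b-4\delta/\lambda$.*

*Proof.* The first claim holds initially and is preserved because the search has error at most $\delta$.

Since $b-p\ge\gamma/2\ge4\delta$, we have $h\le1/2$. Hence $b-b'=4\delta(1-h)\ge2\delta$, so each acceptance lowers $b$ by at least $\delta$.

A known deviation has $G_t(z')\le b'$ and cannot cause a rejection. At a rejection,
$$G_t(z)>b-\frac h{1-h}\big(G_t(y)-p\big)\ge b-\frac{4\delta}{b-p}\cdot\frac{\gamma-p}\lambda\ge b-\frac{4\delta}\lambda.\qquad\square$$

Thus a rejection reveals a strategy that was already strong against the unchanged anchor, and Lemma 5 limits the number of these. It remains to produce windows, which NDO does recursively in one of two ways.

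### 4.3 Plain Nesting

Here a deviation is a pair $(i,s)$, with gain $G_i(s,\cdot)$. A search calls the oracle for every player and selects the answer of largest gain.

$\mathrm{Plain}_0$ returns an exact CCE of the game restricted to the current populations. For $j\ge1$, $\mathrm{Plain}_j$ runs Algorithm 1 with target $8\delta^{\kappa_j}$, starting from the output of $\mathrm{Plain}_0$. Each window is $(y,0)$, where $y$ comes from a new call to $\mathrm{Plain}_{j-1}$.

**Plain NDO** of depth $d$ draws the seed and returns the output of $\mathrm{Plain}_d$.

### 4.4 Diluted Nesting

With few players we can do better by letting each player follow the inner solution only with small probability. Two players then rarely follow it at once, so the inner game has weak interactions.

Fix weights $\omega\in\Delta(\{1,\dots,n\})$. Let $a\in(0,1]$ and $c\ge0$, and let each $w_l$ be a nonnegative vector of mass $1-a$ on $\Pi_l$. The *diluted game* $v=v[w,a,c]$ is
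$$v_i(\mathbf s)=\omega_i\,u_i\Big(s_i,\ \bigotimes_{l\ne i}(w_l+a\,e_{s_l})\Big)+c\,\mathbf 1[s_i\in R_i],$$
where $e_s$ is the point mass at $s$. The last term is a bonus for seed strategies. A deviation is now a profile $\mathbf t\in S$, with gain
$$G^v_{\mathbf t}(z)=\sum_i\big(v_i(t_i,z_{-i})-v_i(z)\big).$$

To search, call each player's oracle at the induced distribution of opponents. Then take the best strategy for $v_i$ among the answer and $R_i$. The error for player $i$ is at most $\omega_i\delta$, so the total error is at most $\delta$.

For depth $d$, set
$$\Gamma=\delta^{-1/(2^{d+1}-1)},\qquad\gamma_j=128n\delta\,\Gamma^{2^{d-j}},\qquad\beta_j=\frac{\gamma_j}{4n},\qquad\lambda_j=\frac{4\delta}{\beta_j}=\frac{\Gamma^{-2^{d-j}}}8. \tag{2}$$

**Algorithm 2** $\mathrm{Diluted}_j(w,a,c)$

1. **If** $j=0$, search in $v[w,a,c]$ at any pure population profile, and return the profile found.
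2. **Otherwise** let $v'=v[w,a,2\beta_j]$. Run Algorithm 1 on $v'$ with target $\gamma_j/2$, starting from any population profile, and return its output. Build each window as follows.
   - Freeze $P_i\leftarrow\Pi_i$ and start a new MWU learner on each $P_i$.
   - For $\tau=1,\dots,T$, with learner distributions $\rho^\tau_i$:
     - $x^\tau\leftarrow\mathrm{Diluted}_{j-1}\big(w+a(1-\lambda_j)\rho^\tau,\ a\lambda_j,\ 2\beta_j\big)$.
     - Define $y^\tau$ by drawing $\mathbf s\sim x^\tau$ and letting each player independently keep $s_i$ with probability $\lambda_j$, and otherwise draw from $\rho_i^\tau$.
     - Give learner $i$ the utilities $v_i'(\cdot,y^\tau_{-i})$.
   - Output $y=\frac1T\sum_\tau y^\tau$ and $p=\max_{\mathbf r\in\prod_iP_i}G^{v'}_{\mathbf r}(y)$.

**Diluted NDO** draws the seed and runs MWU over the players for $T$ rounds to choose $\omega$. In round $\tau$ it computes $z^\tau=\mathrm{Diluted}_d(0,1,0)$. The utility assigned to player $i$ is the gain, in the original game, of that player's oracle answer at $z^\tau$. The output is the average of the $z^\tau$.

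## 5 THEORETICAL RESULTS

### 5.1 Upper Bounds

**Theorem 8 (NDO).** *There is $\Lambda=O(n^2\delta^{-5}\ln^3(nN))$, with an absolute implied constant, such that the following holds for all $d\ge1$ and $1\le m\le N$. With probability at least $3/4$, both versions of NDO make at most $\Lambda(\Lambda N/m)^d$ oracle calls, and:*

*(a) Plain NDO returns an $8\delta^{\kappa_d}$-CCE;*

*(b) Diluted NDO returns a $130n\delta^{\theta_d}$-CCE.*

*In particular, population size $O(n\Lambda N^{d/(d+1)})$ suffices for either accuracy.*

Appendix A gives the proof. In both versions the ratio of target to oracle error is roughly squared at each inner level. Plain nesting ends when the target exceeds the payoff range. Diluted nesting can end sooner, when the target exceeds the remaining interaction between players.

### 5.2 Lower Bounds

Call a distribution over games, each with a $\delta$-oracle, *$(k,q)$-hard* if the following holds. Every method with population size at most $k$ that receives fewer than $q$ distinct oracle answers outputs an $\varepsilon$-CCE with probability at most $1/3$.

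In the next two theorems, $d\ge1$, $L\ge2$ and $k\ge L^d$ are integers.

**Theorem 9 (Many players).** *If $n\ge1/\varepsilon$, $4\varepsilon\le\delta^{\kappa_{d-1}}$ and $N\ge40dLk$, there is a $(k,L^d/2)$-hard distribution over symmetric $n$-player games.*

**Theorem 10 (Two players).** *Let $H\ge1$ be an integer. If $40H\varepsilon\le\delta^{\theta_{d-1}}$ and $N^{1-1/H}\ge120Lk/\delta$, there is a $(k,L^d/2)$-hard distribution over symmetric two-player zero-sum games. Each of these games has a unique Nash equilibrium, which is pure.*

Theorem 10 extends to every $n$ by adding dummy players. The proofs are in Appendices B and C.

### 5.3 The Optimal Population Size

**Theorem 11 (Optimal exponents).** *Fix $d\ge1$ and $\alpha\in(0,1)$. Let $N\to\infty$ and $\delta\to0$ with $\delta=N^{-o(1)}$, and put $\varepsilon=\delta^\alpha$. Then*
$$k^*(n,N,\varepsilon,\delta)=N^{\frac d{d+1}+o(1)}$$
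*in each of the following cases:*

*(a) few players: $n=\delta^{-o(1)}$ and $\theta_{d-1}<\alpha<\theta_d$;*

*(b) many players: $1/\varepsilon\le n\le N^{o(1)}$ and $\kappa_{d-1}<\alpha<\kappa_d$.*

*Proof.* In both cases $n\Lambda=N^{o(1)}$. The upper bounds follow from Theorem 8(b) and 8(a), respectively.

For the lower bound in (a), take $H=\lfloor\delta^{\theta_{d-1}}/(40\varepsilon)\rfloor$, which tends to infinity. Let $L$ be the largest integer with $L^{d+1}\le\delta N^{1-1/H}/120$. In (b), let $L$ be the largest integer with $L^{d+1}\le N/(40d)$. Theorems 10 and 9, with $k=L^d$, give $k^*\ge L^d/2$. □

The bounds also describe the cost of reaching nearly the oracle's own accuracy.

**Corollary 12 (Accuracy proportional to the oracle error).** *Fix $n$ and a small $\delta$. As $N\to\infty$, every limit point of $\ln k^*(n,N,16\delta,\delta)/\ln N$ is*
$$1-\frac{1+o(1)}{\log_2\log_2(1/\delta)},$$
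*where $o(1)$ refers to $\delta\to0$.*

*Proof.* Let $D=\log_2\log_2(1/\delta)$. Theorem 8(a) applies with $d=\lceil D\rceil$, since then $\delta^{\kappa_d}\le2\delta$. Theorem 10 applies with $H=\lceil D^2\rceil$ and $d=\lfloor D-\log_2\log_2(640H)\rfloor$, and gives exponent at least $(1-1/H)\,d/(d+1)$. □

## 6 THE NESTED BIGGER-NUMBER GAMES

### 6.1 Common Structure

Consider the rooted tree of depth $d$ in which each internal node has $L$ ordered children. Its $L^d$ nodes of depth $d$ are the *leaves*. Give the root one more, last child $\star$, which has no children and is not counted as a leaf. Order all nodes by depth-first preorder, so that $\star$ is last.

Each game has $N$ ordered *roles*, built from the non-root nodes and padded with *fillers*, which come last. A uniformly random bijection, common to all players, assigns strategy names to roles. The oracle returns the first $\delta$-best response in the order. A role is *drawn* if it first enters any population by being named.

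**Lemma 13 (Blind draws).** *If the population size is at most $k\le N/2$, then for every fixed set $Z$ of roles, the probability that at least $h$ of them are drawn is at most $(2k|Z|/N)^h$.*

*Proof.* Reveal the role of each strategy when it enters a population. The observed payoffs and the role of the next oracle answer are determined by the query and the revealed roles. The remaining bijection therefore stays uniform. Each of the at most $k$ draws lands in $Z$ with conditional probability at most $2|Z|/N$. Take a union bound over sets of $h$ draws. □

In both games, every $\varepsilon$-CCE uses $\star$. Before returning $\star$, the oracle leads the method through most of the leaves.

### 6.2 The Many-Player Game

The roles are the non-root nodes and the fillers. Put
$$g_j=\frac\delta2\Big(\frac{4\varepsilon}\delta\Big)^{2^{j-1}}\qquad(1\le j\le d).$$

A node is *complete* in a profile $\sigma$ if it and all its non-root ancestors are played in $\sigma$. The root is always complete. Let $\mathrm{top}(\sigma)$ be the last complete node.

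Against opponents' profile $\sigma$, a node $r$ of depth $j$ earns $g_j$ if both of the following hold:

- $r$ comes after $\mathrm{top}(\sigma)$;
- $\mathrm{top}(\sigma)$ lies in the subtree rooted at the parent of $r$.

All other payoffs are zero.

### 6.3 The Two-Player Game

Put $g=2\varepsilon$, $\Gamma=40\varepsilon/\delta$ and $\mu_j=\Gamma^{1-2^{j-1}}$. Thus $\mu_1=1$ and $\mu_{j+1}=\mu_j^2/\Gamma$.

The *types* are the non-root nodes, together with a *guard* $\hat v$ for each non-root node $v$ that has children. The guard comes immediately after $v$ in the order. A node of depth $j$ has unit $\mu(v)=\mu_j$, and every guard has unit $\mu_d$. Types beat one another as follows:

- a node beats its earlier siblings, its parent (unless that is the root), and its own guard;
- the guard $\hat v$ beats the children of $v$.

If $r$ beats $s$, set $C(r,s)=-C(s,r)=g/(\mu(r)\mu(s))$ and call the two types *neighbours*. All other entries of $C$ are zero.

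Each type except $\star$ has $W=\lceil1/\delta\rceil$ *copies*, and each of these copies has a private *spoiler*. The type $\star$ has one copy and no spoiler. The roles, in order, are the spoilers, the copies in type order, and the fillers.

The payoff of role $r$ against role $s$ is the sum of three antisymmetric terms:

1. the entry of $C$ for their types, if both are copies;
2. $1/2$ if $r$ is the spoiler of $s$, and $-1/2$ in the reverse case;
3. $g(\iota(r)-\iota(s))$, where $\iota$ indicates the copies of depth-one nodes.

Guards stop a method from magnifying an inner game to overcome the oracle's error. Spoilers neutralise isolated lucky draws.

## 7 CONCLUSION

The optimal population size passes through the powers $N^{1/2},N^{2/3},N^{3/4},\dots$ as the target accuracy approaches the oracle's error. The number of players determines where the transitions occur. NDO attains these exponents, and no reinitialisation rule can improve them.

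*Future work* includes the threshold values of $\alpha$, player counts between our two regimes, and the optimal polynomial dependence on $1/\delta$. Our upper bounds count strategies and oracle calls. They do not establish the same exponents for total running time.

## A PROOF OF THEOREM 8

Condition on the event of Lemma 5. We establish the accuracy of each version, show that it rejects at most $nK$ windows at any one anchor, and then count calls.

**Step 1: Plain nesting.** Write $\eta_j=8\delta^{\kappa_j}$. We claim that $\mathrm{Plain}_j$ returns an $\eta_j$-CCE at which every strategy present when the call began has gain at most zero. This holds for $j=0$, since $\eta_0=8$.

For $j\ge1$, put $\lambda=8\delta/\eta_j$. Then $\eta_j/\lambda=\eta_{j-1}$, so by induction each $(y,0)$ is a $\lambda$-window. Lemma 7 gives the accuracy. Every anchor is a mixture of outputs of lower-level calls made during the present call. Strategies present at its start, including the seed, therefore have nonpositive gain at every anchor.

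A rejection reveals a new pair $(i,s)$ with
$$G_i(s,z)>b-\eta_j/2>\eta_j/2\ge\delta.$$
Thus $s$ satisfies (1) at the anchor. There are at most $nK$ such pairs, and each is known after it is revealed.

**Step 2: The diluted base case.** We claim that every call $\mathrm{Diluted}_j(w,a,c)$ made by the algorithm returns $z$ with
$$\max_{\mathbf t}G_{\mathbf t}^{v[w,a,c]}(z)\le\gamma_j. \tag{3}$$

At $j=0$, the parameters in (2) give
$$a=\prod_{l=1}^d\lambda_l\le\Gamma^{-(2^d-1)}=\delta\,\Gamma^{2^d}.$$
Changing the opponents' profile changes their diluted distribution by at most $na$ in total variation. It therefore changes each utility $v_i(s,\cdot)$ by at most $2na\omega_i$. The returned profile has total gain at most $\delta+4na\le\gamma_0$.

**Step 3: Diluted windows.** Let $j\ge1$ and abbreviate $\lambda=\lambda_j$. Let $v''$ be the game passed to the inner call in round $\tau$. The independent replacements defining $y^\tau$ give
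$$v_i'(s,y^\tau_{-i})=v_i''(s,x^\tau_{-i}),\qquad v_i'(y^\tau)=(1-\lambda)\,v_i'(\rho_i^\tau,y^\tau_{-i})+\lambda\,v_i''(x^\tau).$$
Hence, for $\mathbf r\in\prod_iP_i$ and $\mathbf t\in S$,
$$(1-\lambda)G^{v'}_{\mathbf r}(y^\tau)+\lambda G^{v'}_{\mathbf t}(y^\tau)=(1-\lambda)\sum_i\big[v_i'(r_i,y^\tau_{-i})-v_i'(\rho_i^\tau,y^\tau_{-i})\big]+\lambda G^{v''}_{\mathbf t}(x^\tau).$$

By induction, the last term is at most $\lambda\gamma_{j-1}=\gamma_j/8$. Since $|v_i'|\le\omega_i+2\beta_j$, Theorem 4 bounds the time average of the sum by $(1+\gamma_j/2)\,\delta/8\le\gamma_j/8$. Averaging and maximising over $\mathbf r$ gives
$$(1-\lambda)p+\lambda G^{v'}_{\mathbf t}(y)\le\gamma_j/4\qquad\text{for all }\mathbf t.$$
Taking $\mathbf t$ to attain $p$ shows that $p\le\gamma_j/4$. Rearranging then shows that $(y,p)$ is a $\lambda$-window for target $\gamma_j/2$.

All gains in $v'$ are at most $2+2n\beta_j=2+\gamma_j/2$, so Lemma 7 applies. The output has total gain at most $\gamma_j/2$ in $v'$. The incoming bonus $c$ is $0$ or $2\beta_{j+1}$, and so lies in $[0,2\beta_j]$. Restoring it changes total gains by at most $2n\beta_j=\gamma_j/2$. This proves (3).

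**Step 4: Diluted rejections.** At a rejection, Lemma 7 gives
$$G^{v'}_{\mathbf t}(z)>\max_{\mathbf t'}G^{v'}_{\mathbf t'}(z)-\beta_j.$$
The gain is a sum over players. Every $t_i$ is therefore less than $\beta_j$ below a best response for $v'_i$.

Some $t_i$ is new, and in particular lies outside $R_i$. Seed strategies have bonus $2\beta_j$, so without the bonus $t_i$ beats all of them by more than $\beta_j$. Since $\omega_i\le1$ and $\beta_j\ge\delta$, it satisfies (1) at the opponents' distribution induced by the anchor. Again there are at most $nK$ rejections at one anchor.

**Step 5: Removing the weights.** Let $f_i(z)=\max_sG_i(s,z)$, a convex function. By (3), $\sum_i\omega_i^\tau f_i(z^\tau)\le\gamma_d$. The utility assigned to player $i$ lies in $[f_i(z^\tau)-\delta,f_i(z^\tau)]\cap[-2,2]$. Theorem 4 and convexity give, for every $i$,
$$f_i\Big(\frac1T\sum_\tau z^\tau\Big)\le\gamma_d+\delta+\frac\delta4\le130n\delta^{\theta_d}.$$

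**Step 6: Counting.** Each run of Algorithm 1 has at most $I=\lceil2/\delta\rceil(nK+1)$ iterations. In either version, the number $Q_j$ of oracle calls within a level-$j$ call satisfies
$$Q_0\le n,\qquad Q_j\le I(TQ_{j-1}+n).$$
Thus $Q_d\le n(2IT)^d$, and the total is at most $2nT(2IT)^d\le\Lambda(\Lambda N/m)^d$. If the event of Lemma 5 fails, we stop the algorithm at this budget.

The population size is at most $nm$ plus the number of calls. Take $m=\lceil\Lambda N^{d/(d+1)}\rceil$, or name every strategy if this exceeds $N$. □

## B PROOF OF THEOREM 9

The hypotheses give $g_1=2\varepsilon$, $g_d\le1/2$, $g_{j+1}\ge4g_j$ and $g_j^2/g_{j+1}=\delta/2$.

**Step 1: Every $\varepsilon$-CCE uses $\star$.** Suppose player $i$ earns a positive payoff in profile $\mathbf s$. Then $s_i$ is complete in $\mathbf s$ and comes after $\mathrm{top}(\mathbf s_{-i})$. So $\mathrm{top}(\mathbf s)$ is not complete in $\mathbf s_{-i}$. Player $i$ must be the only player on some node of the path to $\mathrm{top}(\mathbf s)$.

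At most one player per depth is therefore paid, and the total payoff is at most $\sum_jg_j<1$. Under any distribution, some player expects less than $1/n\le\varepsilon$. If the distribution avoids $\star$, that player earns $2\varepsilon$ by switching to $\star$.

**Step 2: The oracle does not skip a leaf.** Fix a leaf $\ell$, with path $v_0,v_1,\dots,v_d=\ell$ from the root. Suppose the populations contain neither $\ell$ nor a later sibling of any $v_j$. Then $\mathrm{top}(\sigma)$ precedes $\ell$ for every population profile $\sigma$.

Fix a query. Let $q_j$ be the probability that $\mathrm{top}(\sigma)$ lies in the subtree rooted at $v_{j-1}$, and put $q_{d+1}=0$. The expected payoffs are:

- $g_j(q_j-q_{j+1})$ for $v_j$;
- $g_jq_j$ for a later sibling of $v_j$;
- zero for every other role after $\ell$.

Let $\Omega$ be the largest payoff among $v_1,\dots,v_d$. Telescoping gives $q_j\le\Omega\sum_{i\ge j}1/g_i$. If $g_jq_j>\Omega$, then $j<d$ and $\Omega<g_j$, so
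$$g_jq_j-\Omega\le\Omega g_j\sum_{i>j}\frac1{g_i}\le\frac{2g_j^2}{g_{j+1}}=\delta.$$
Some $\delta$-best response therefore comes no later than $\ell$, and so does the oracle's answer.

**Step 3: Counting.** Call $\ell$ *clean* if, during the whole run, no $v_j$ and no sibling of a $v_j$ is drawn. By Step 2, the first answer that does not precede a clean leaf is that leaf itself. If any leaf is clean, then $\star$ is not drawn. A successful run must then receive $\star$ from the oracle, and hence must receive every clean leaf.

By Lemma 13, a given leaf is unclean with probability at most $2kd(L+1)/N\le1/10$. By Markov's inequality, at least half the leaves are clean with probability at least $4/5$. Finally, the construction fits, because it has at most $2L^d\le N$ non-root nodes. □

## C PROOF OF THEOREM 10

Use the parameters of Section 6.3. The hypotheses give $\Gamma\ge40$ and $H\delta\Gamma^{2^d-1}\le1$. Since $g=\Gamma\delta/20$,
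$$Hg/\mu_d^2\le1/20. \tag{4}$$
All payoffs therefore lie in $[-1,1]$. There are at most $3L^d$ types, so there are at most $6WL^d\le N$ copies and spoilers.

The role $\star$ earns exactly $g$ against every other role. Thus $(\star,\star)$ is the unique Nash equilibrium. Under any distribution one player expects at most zero, so every $\varepsilon$-CCE uses $\star$.

Fix a leaf $\ell$ with non-root path $v_1,\dots,v_d=\ell$. Call a type *early* if it precedes $\ell$.

**Lemma 14.** *Let $y$ be a query, and let $X$ be the set of copies of non-early types in its support. Suppose $X$ contains no copy of $\star$, of $\ell$, or of a sibling of $\ell$. Suppose also that each type neighbours at most $H$ members of $X$. Then the oracle returns a spoiler, a copy of an early type, or a copy of $\ell$.*

*Proof.* **Step 1: Scores.** Add the constant $g\sum_s\iota(s)y_s$ to every role's payoff, and call the result its *score*. Writing $y(s)$ for the total mass on type $s$, put
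$$F(r)=\sum_sC(r,s)\,y(s)+g\,\iota(r).$$
A copy of type $r$ scores $F(r)$ minus half the mass on its spoiler. A spoiler scores half the mass on its copy. Fillers score zero.

Let $\Omega\ge0$ be the maximum of the spoiler scores and of $F(r)$ over early types and $\ell$. Some role of a permitted kind scores at least $\Omega-1/(2W)\ge\Omega-\delta/2$. It suffices to prove
$$F(r)\le\Omega+\delta/2\quad\text{for every type }r\text{ after }\ell. \tag{5}$$

Define $E(r)$ like $F(r)$, but with the sum restricted to early types. Every member of $X$ has a spoiler, and hence has mass at most $2\Omega$. By (4), every type $r$ satisfies
$$\mu(r)\,|F(r)-E(r)|\le\frac{2H\Omega g}{\mu_d}\le\frac{\mu_d\Omega}8. \tag{6}$$

**Step 2: Two easy cases.** Suppose $r$ comes after $\ell$ and is not a sibling of any $v_j$. Then $r$ and all its neighbours belong to a subtree, with its guards, lying wholly after $\ell$. Also $\iota(r)=0$. So $E(r)=0$, and (6) gives $F(r)\le\Omega/8$.

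If $r$ is a later sibling of $\ell$, then $F(r)=F(\ell)\le\Omega$, because $\ell$ and its later siblings carry no mass.

It remains to treat a later sibling $r$ of $v_j$ with $j<d$.

**Step 3: Telescoping.** Put $Y(s)=y(s)/\mu(s)$, with the conventions $Y(v_0)=1$ and $Y(\hat v_0)=0$. Let $\Sigma_i$ be the sum of $Y$ over the early types among $v_i$ and its siblings. Define
$$\Phi_i=g\big(\Sigma_i+Y(v_{i-1})-Y(\hat v_{i-1})\big)\quad(1\le i\le d),\qquad\Phi_{d+1}=0.$$
The payoff rules give
$$\mu_jE(r)=\Phi_j,\qquad\mu_iE(v_i)=\Phi_i-\Phi_{i+1}.$$
By (6), $\mu_iE(v_i)\le(\mu_i+\mu_d/8)\Omega$. Summing over $i\ge j$ and applying (6) to $r$ gives
$$\mu_jF(r)\le\Omega\Big(\mu_j+\frac{\mu_d}4+\frac98\sum_{i>j}\mu_i\Big)\le\Omega\Big(\mu_j+\frac52\mu_{j+1}\Big).$$
Since $\mu_{j+1}=\mu_j^2/\Gamma$,
$$F(r)-\Omega\le\frac{5\mu_j\Omega}{2\Gamma}. \tag{7}$$

**Step 4: The guards.** For $1\le i<j$ the guard $\hat v_i$ is early, so (6) gives
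$$g\big(\Sigma_{i+1}-Y(v_i)\big)=\mu_dE(\hat v_i)\le\tfrac98\mu_d\Omega.$$
Also $Y(v_i)\le\Sigma_i$ and $\Sigma_1\le1$. By induction, both $g\Sigma_j$ and $gY(v_{j-1})$ are at most $g+\frac98(j-1)\mu_d\Omega$. Consequently
$$\mu_jF(r)\le\Phi_j+\tfrac18\mu_d\Omega\le2g+3j\mu_d\Omega\le2g+\tfrac12\mu_j\Omega,$$
where the last step uses $\mu_d/\mu_j\le\Gamma^{-2^{j-1}}\le40^{-j}$.

If $F(r)>\Omega$, this forces $\mu_j\Omega<4g$. Then (7) gives $F(r)-\Omega\le10g/\Gamma=\delta/2$, which proves (5). □

To finish the proof of Theorem 10, put
$$\pi=6LWk/N\le N^{-1/H}/10.$$
Each type has at most $2L+2\le3L$ neighbouring types, and so neighbours at most $3LW$ copies. By Lemma 13, the probability that some type neighbours more than $H$ drawn copies is at most $N\pi^{H+1}\le1/10$.

Call a leaf *clean* if neither $\star$ nor any copy of the leaf or its siblings is ever drawn. A given leaf is unclean with probability at most $\pi\le1/10$. By Markov's inequality, at least half the leaves are clean with probability at least $4/5$.

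With probability at least $7/10$, both good events hold. Fix a clean leaf $\ell$ on such a run. While all answers so far are spoilers or early copies, every non-early copy in the populations was drawn, so Lemma 14 applies to the next query. The first answer of any other kind is therefore a copy of $\ell$.

A successful run must receive $\star$ from the oracle, and hence a copy of each of at least $L^d/2$ clean leaves. A method that receives fewer distinct answers succeeds with probability at most $3/10$. □
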